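# A Sharp Load Threshold for Nash Equilibrium in Energy-Efficient Power Control over Many Rayleigh-Faded CDMA Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-efficient power control game for multi-carrier CDMA is studied under independent Rayleigh fading, with no limit on transmit power. The number of carriers $D$ tends to infinity, the processing gain grows faster than $(\log D)^5$, and the number of users is a fraction $\rho\in(0,1)$ of the user capacity. For the matched filter, with interference averaged over the spreading sequences, it is shown that with high probability a pure Nash equilibrium exists if $\rho<1/2$ and does not exist if $\rho>1/2$. For the large-system model of the minimum-mean-square-error (MMSE) detector, the threshold is $(1+\gamma^*)/(2+\gamma^*)$, where $\gamma^*$ is the target signal-to-interference-plus-noise ratio (SINR). Below the threshold, there are with high probability at least $D^{cD}$ equilibria for some $c>0$, and yet there are initial powers from which the best-response algorithm never converges. Above it, with high probability the algorithm converges from no initial powers. The growth condition on the processing gain cannot simply be dropped.

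## I. Introduction

A battery-powered terminal is naturally judged by the number of bits that it delivers per Joule. In [1] and [2], uplink power control is formulated as a non-cooperative game with this utility. On a single carrier the game has a unique Nash equilibrium, and in [3] it is analyzed in large systems for a broad family of receivers. In [4], Meshkati, Chiang, Poor and Schwartz introduce the multi-carrier game. They show that each user transmits on one carrier only, and that an equilibrium may fail to exist. They compute the probability of existence for two users and two carriers, and study larger systems by simulation. They also propose a best-response algorithm, examine its convergence in small cases, and assert that in general it converges whenever an equilibrium exists (see also [5]).

Subsequent work has mostly changed the game or the solution concept. In [6], two users move in a hierarchy, and in [7] the users form a continuum. In [8], the utility is the rate, and the game has a potential. In [9], a user evaluates a channel by the power it will need once all users have readjusted, which leads to a congestion game. In [10], approximate best responses are shown to converge in random interference games. None of these results determines when the game of [4] has an equilibrium in a large network.

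Consider, then, $K$ users sharing $D$ carriers with processing gain $N$. How many users can be admitted before equilibrium is lost? Does this happen only at the user capacity, where the target SINR becomes infeasible? How does the answer depend on the receiver? When an equilibrium exists, must the best-response algorithm find it?

We answer these questions for independent Rayleigh fading and unlimited power, when $D\to\infty$ and $N/(\log D)^5\to\infty$, under the SINR model (1) below. Equilibrium is lost abruptly at the fraction $1/(1+\kappa)$ of the user capacity, where $\kappa=1$ for the matched filter and $\kappa=1/(1+\gamma^*)$ for the MMSE detector. The convergence assertion of [4] turns out to be false, already for three users and three carriers. In the large system it fails with probability tending to one at every load below the threshold.

The threshold has a simple explanation. A user who joins a carrier raises the interference there by one step. A fraction $\tau$ of this step is due to the user's own signal, and the rest is due to the reaction of the others. Since users do not interfere with themselves, they tolerate a disadvantage of $\tau$ steps before moving. Since users are indivisible, the interference levels can be tuned only to within half a step. We prove that a tolerance of half a step is asymptotically both necessary and sufficient. There are two difficulties. One is that the interference levels depend on all the channel gains and must be controlled to the precision of a single user. The other is that a carrier has only about $\log D$ nearly indifferent users, so atypical carriers must be accommodated.

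The game is described in Section II, and a reference assignment is constructed in Section III. The threshold is proved in Section IV. Section V treats a fixed processing gain, Section VI treats the algorithm, and Section VII concludes. The probabilistic estimates are given in the appendices.

## II. The Non-Cooperative Power Control Game

User $k$ chooses powers $p_{k1},\dots,p_{kD}\ge0$. Its channel gains are $h_{k\ell}=\bar h_ke^{v_{k\ell}}$, where the path gain $\bar h_k>0$ is arbitrary and the $e^{v_{k\ell}}$ are independent exponential variables of mean one. With $q_{k\ell}=p_{k\ell}h_{k\ell}$, the SINR is $\gamma_{k\ell}=q_{k\ell}/J_{k\ell}$, where $J_{k\ell}$ is the unique positive solution of

$$\frac{\sigma^2}{J}+\frac1N\sum_{j\ne k}\psi\Big(\frac{q_{j\ell}}{J}\Big)=1. \tag{1}$$

Here $\sigma^2>0$, and $\psi$ is continuously differentiable with $\psi(0)=0$ and $\psi'>0$. The choice $\psi(s)=s$ is exactly the matched filter model of [4]. The choice $\psi(s)=s/(1+s)$ is the large-system formula of Tse and Hanly [11] for the MMSE detector. We take (1) as the definition of the receiver. It follows from (1) that $J$ is continuous, symmetric and increasing in the interfering powers $\mathbf q$, and that $J(\lambda\mathbf q)\le\lambda J(\mathbf q)$ for $\lambda\ge1$ (cf. [12]).

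The utility of user $k$ is $\sum_\ell f(\gamma_{k\ell})/\sum_\ell p_{k\ell}$, or zero if the user is silent. As in [4], $f(0)=0$ and $f(\gamma)/\gamma$ has a unique maximizer $\gamma^*>0$. Equilibrium always means pure Nash equilibrium. Put

$$b=\psi(\gamma^*),\qquad \kappa=\frac{\gamma^*\psi'(\gamma^*)}{\psi(\gamma^*)},\qquad \pi(n)=-\log\Big(1-\frac{(n-1)b}{N}\Big),$$

with $\pi(n)=\infty$ if $(n-1)b\ge N$. We call $\pi(n)$ the *price* of a carrier with $n$ users. When it is finite, define $\varepsilon(n)>0$ by

$$\Big(1-\frac{(n-1)b}{N}\Big)e^{-\varepsilon}+\frac nN\,\psi(\gamma^*e^{-\varepsilon})=1. \tag{2}$$

An *assignment* gives each user $k$ a carrier $a_k$, in such a way that all the resulting loads $n_\ell$ have finite price. The following restates Propositions 1 and 2 of [4] for the model (1).

**Proposition 1:** Almost surely, the equilibria correspond one-to-one to the assignments with

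$$v_{ka_k}-\pi(n_{a_k})\ \ge\ v_{ki}-\pi(n_i)-\varepsilon(n_i)\qquad\text{for all }k\text{ and }i\ne a_k. \tag{3}$$

Each user on carrier $\ell$ then has received power $Q(n_\ell)$, where $Q(n)=\gamma^*\sigma^2e^{\pi(n)}$.

*Proof:* The utility is a power-weighted average of the numbers $(h_{k\ell}/J_{k\ell})f(\gamma_{k\ell})/\gamma_{k\ell}$. Hence the best responses are the nonzero vectors that use only carriers maximizing $h_{k\ell}/J_{k\ell}$ and attain $\gamma^*$ on each carrier used.

Users who attain $\gamma^*$ on the same carrier have equal received powers, because $q_{k\ell}>q_{j\ell}$ implies $J_{k\ell}\le J_{j\ell}$. If there are $n$ of them, (1) gives $J=\sigma^2e^{\pi(n)}$ for these users and $J=\sigma^2e^{\pi(n)+\varepsilon(n)}$ for all others. This yields (3). A user on two carriers would need $v_{k\ell}-v_{ki}=\pi(n)-\pi(n')$ for some integers $n,n'$, which has probability zero. $\Box$

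## III. A Reference Assignment for Large Systems

The user capacity is asymptotically $ND/b$. Except in Section V and in the example of Section VI, we assume that $\psi$ and $\gamma^*$ are fixed and that

$$D\to\infty,\qquad \frac{N}{(\log D)^5}\to\infty,\qquad \frac{bK}{ND}\to\rho\in(0,1). \tag{4}$$

We write w.h.p. for "with probability tending to one", and set

$$\Lambda=\log D,\quad m=\frac KD,\quad \delta=\frac{b}{N-bm},\quad \Delta=m\delta\Lambda,\quad \xi=\sqrt{\Lambda/m}.$$

Thus $m\asymp N\asymp1/\delta$, $\Delta\sim\rho\Lambda/(1-\rho)$ and $\xi\Lambda^2\to0$.

The left side of (2) equals $1+b/N$ at $\varepsilon=0$. On $[0,1]$ its derivative is bounded above by a negative constant, uniformly in $n$, so $\varepsilon(n)=O(\delta)$ always. If $n\sim m$ and $\varepsilon\to0$, the derivative tends to $-(1-\rho+\kappa\rho)$. Therefore, uniformly for $|n-m|\le5\sqrt{m\Lambda}$,

$$\pi(n+1)-\pi(n)=\delta(1+O(\xi)),\qquad \varepsilon(n)=\delta(\tau+o(1)),\qquad \tau=\frac{1-\rho}{1-\rho+\kappa\rho}. \tag{5}$$

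Call an assignment *$t$-stable* if (3) holds with $t\delta$ in place of $\varepsilon(n_i)$. This is a form of the approximate complementary slackness of [13], with prices dictated by the loads. The case $t=0$ is essentially the notion of competitive assignment in [14].

From now on, $a$ denotes the almost surely unique maximizer of the Rosenthal potential [15]

$$\Phi(a)=\sum_kv_{ka_k}-\sum_\ell\sum_{j=1}^{n_\ell}\pi(j),$$

and $n_\ell$ denotes its loads. We call $a_k$ the *home* of user $k$. We attach to $a$ its least supporting prices, in the sense of [16], as follows.

A *chain* consists of distinct carriers $\ell_0,\dots,\ell_r$, with $r\ge0$, and users $k_1,\dots,k_r$ with $a_{k_j}=\ell_{j-1}$. Its value is $\pi(n_{\ell_0})+\sum_j(v_{k_j\ell_j}-v_{k_j\ell_{j-1}})$. Let $x_i$ be the largest value of a chain ending at $i$. Moving users along a chain cannot increase $\Phi$, so $x_i\le\pi(n_i+1)$. Moving them around a cycle cannot increase it either. Hence extending a best chain by one step, and deleting any cycle created, gives $x_i\ge x_{a_k}+v_{ki}-v_{ka_k}$. In summary,

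$$\pi(n_i)\le x_i\le\pi(n_i+1),\qquad g_{ki}:=\frac{(v_{ka_k}-x_{a_k})-(v_{ki}-x_i)}{\delta}\ge0. \tag{6}$$

The *phase* $\phi_i\in[0,1]$ is defined by $x_i=(1-\phi_i)\pi(n_i)+\phi_i\pi(n_i+1)$. These prices are finite w.h.p., by part (a) below.

Almost surely the best chains are unique, and so they form a rooted forest on the carriers. A root has $x_i=\pi(n_i)$. For any other carrier $i$, the last user $k(i)$ of its best chain has $g_{k(i)i}=0$, and $i$ is a *child* of $a_{k(i)}$. Put $A_k=\{a_k\}\cup\{i:k(i)=k\}$, and call $k$ a *pivot* if $|A_k|\ge2$.

Given a constant $L$, the *options* of user $k$ are the carriers $i$ with $g_{ki}\le L$. Pivots and users with three or more options are *exceptional*. Every other user with two options $u,w$ is regarded as an *edge* between $u$ and $w$. Its *position* seen from $u$ is $y=g_{kw}-g_{ku}\in[-L,L]$, which is positive when its home is $u$.

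Given an integer $H$, divide $[-L,L]\times[0,1]$ into an $H\times H$ grid of equal cells. Represent each edge at $u$ by its position seen from $u$ and the phase of its other end. Call $u$ *good* if every cell contains $(1\pm1/H)\,2L\Delta/H^2$ of these points, and *bad* otherwise.

**Proposition 2:** There is $L_0=L_0(\rho)\ge2$ such that, for all fixed $L\ge L_0$, $t,\eta>0$ and positive integers $H,R$, the following hold w.h.p. All error terms are uniform.

(a) In $a$, and in every $t$-stable assignment, all loads are within $4\sqrt{m\Lambda}$ of $m$.

(b) Every interval $I\subset[0,1]$ contains $|I|D+o(D)$ of the phases.

(c) For all disjoint sets $S,S'$ of carriers and intervals $I\subset[-L,L]$, the number of edges between $S$ and $S'$ whose position seen from $S$ lies in $I$ is $\Delta|I||S||S'|/D+o(\Delta D)$.

(d) Every carrier meets $O(\Delta)$ edges. At least $2\Delta$ of them have position in $(0,L_0]$, and at least $2\Delta$ have position in $[-L_0,0)$.

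(e) Every set $S$ of at most $\alpha D$ carriers spans at most $\eta\Delta|S|$ edges, where $\alpha=\alpha(\eta,L)>0$.

(f) At most $D^{1-c}$ carriers are bad, for some constant $c>0$, and each carrier has $O(1)$ bad carriers within distance $R$. Any two carriers are joined by at most two paths of length at most $R$. Each carrier meets at most one pair of parallel edges.

(g) Every carrier is an option of $o(\Delta)$ exceptional users. Only $o(\Delta D)$ edges have both ends among the options of a single other user.

The proof is given in Appendix II.

## IV. Existence and Multiplicity of Nash Equilibria

We first show that less than half a step of tolerance is not enough.

**Proposition 3:** For fixed $0<t<1/2$, w.h.p. no assignment is $t$-stable.

*Proof:* Apply Proposition 2 with $L=L_0$. Suppose that $a'$ is $t$-stable, with loads $n'_\ell$, and put $z_\ell=(\pi(n'_\ell)-x_\ell)/\delta$. Stability means that

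$$g_{ka'_k}+z_{a'_k}\le g_{ki}+z_i+t\qquad\text{for all }k,i. \tag{7}$$

By (a) and (5),

$$z_\ell=(1+O(\xi))(n'_\ell-n_\ell-\phi_\ell). \tag{8}$$

Let $S$ consist of $\lfloor D/2\rfloor$ carriers with the largest $z_\ell$, let $\mu=\min_Sz_\ell$, and let $X=\sum_{S}(n'_\ell-n_\ell)$ be the net number of users entering $S$. If $\mu\ge0$, then $n'\ge n$ on $S$. If $\mu<0$, then $n'\le n$ off $S$. In both cases (8) gives

$$X\ge\max\{0,\ (|\mu|/2-1)\lfloor D/2\rfloor\}. \tag{9}$$

We now bound $X$ from above. By (7), a user whose home is outside $S$ can enter $S$ only at one of its options. Hence only exceptional users and edges crossing the cut can contribute positively. The former number $o(\Delta D)$.

Let $\hat z$ be $z$ clipped to $[\mu-\frac12,\mu+\frac12]$. Consider an edge $k$ between $u\in S$ and $w\notin S$, with position $y$ seen from $u$, and suppose that $y<\hat z_u-\hat z_w-t$. Then (7) excludes $a'_k=u$. It also excludes any other $i\in S$, which would need $g_{ki}\le g_{kw}+t<L$. The contribution of an edge is therefore at most $\mathbf 1\{y\ge\hat z_u-\hat z_w-t\}-\mathbf 1\{y>0\}$. Group the carriers by the value of $\hat z$ on a fixed grid, apply (c), and let the mesh tend to zero. This gives

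$$X\le-\frac\Delta D\sum_{u\in S,\,w\notin S}(\hat z_u-\hat z_w-t)+o(\Delta D). \tag{10}$$

By (9) and (10), $\mu=O(\Delta)$. Since $\xi\Delta\to0$, (8) shows that every $z_\ell$ within $\frac12$ of $\mu$ is within $o(1)$ of $\mathbb Z-\phi_\ell$. By (b), for $s\le\frac12$ at most $(2s+o(1))D$ carriers have $|z_\ell-\mu|\le s$. Integrating over $s$ gives $\sum_\ell|\hat z_\ell-\mu|\ge D/4-o(D)$. Now (10) becomes

$$X\le-\tfrac14\big(\tfrac12-t\big)\Delta D+o(\Delta D)<0,$$

which contradicts (9). $\Box$

For the converse, most carriers will keep their reference loads. Each bad carrier is accommodated by changing the prices of its neighbors. Because $t>1/2$, this disturbance can be reduced by a fixed amount at each further layer of neighbors.

**Proposition 4:** For fixed $1/2<t<1$, there is $c>0$ such that w.h.p. at least $D^{cD}$ assignments are $t$-stable.

*Proof:* As $t$ is arbitrary, it suffices to construct $(t+o(1))$-stable assignments. Fix $t'\in(\frac12,t)$, $M=L_0+1$, $L=2M+2$, and an integer $R$ with $(R-2)(t'-\frac12)\ge M$. Apply Proposition 2 with radius $R+1$ and $\eta=(t-\frac12)/4$. The constant $H$ will be chosen last.

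The new loads will be $n_u+j_u$, with bounded integers $j_u$. Define the *offset* $z_u=\frac12-\phi_u+j_u$. By (5),

$$\pi(n_u+j_u)-x_u=\delta\big(z_u-\tfrac12+o(1)\big).$$

Define the *loss* of user $k$ on carrier $i$ as $g_{ki}+z_i-\min_\ell(g_{k\ell}+z_\ell)$. We must realize the new loads with all losses at most $t$. Let $\langle y\rangle_u$ denote the point of $\frac12-\phi_u+\mathbb Z$ in $(y-\frac12,y+\frac12]$. The *default* offset $\langle0\rangle_u$ corresponds almost surely to $j_u=0$.

*Step 1: Offsets.* Call the bad carriers *sources*, and let the *depth* of a carrier be its graph distance from the set of sources. For each $w$ of depth $1,\dots,R$, choose one edge to a carrier $u$ of depth one less. We call it a *control edge from $u$*, and say that $u$ controls $w$.

If $u$ has depth $r<R$, then all but $O(1)$ of its edges are control edges from $u$. Indeed, any other edge leads to a carrier of depth at most $r$, or leads to a carrier of depth $r+1$ controlled from elsewhere, or is parallel to a control edge. In the first two cases it begins a path of length at most $r+2$ to a source. Part (f) bounds all three cases. Likewise, if $u$ has depth at least $R$, then all but $O(1)$ of its edges have both ends at depth at least $R$. Call such edges *bulk edges*.

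Sources and carriers of depth greater than $R$ receive the default offset. The other offsets are set in order of depth.

- For a source $u$, use (d) to *select* $\lfloor\Delta\rfloor$ control edges with position in $(0,L_0]$ and $\lfloor\Delta\rfloor$ with position in $[-L_0,0)$. If $u$ controls $w$ through a selected edge of position $y$, put $z_w=\langle z_u-y\rangle_w$. For any other $w$ that it controls, put $z_w=\langle z_u\rangle_w$.
- For $u$ of depth $1,\dots,R-1$, let $s_u$ be $z_u$ clipped to $[-t',t']$. Put $z_w=\langle z_u-s_u\rangle_w$ for every $w$ that it controls.

At depth one, $|z_w|\le M$. Thereafter $|z_w|\le\max\{|z_u|-(t'-\frac12),\frac12\}$. Hence $|z|\le\frac12$ at depth $R-1$, and the offsets at depth $R$ are the default ones.

By (d) and (f), only $o(D)$ carriers have depth at most $R$, so $\sum_uj_u=o(D)$. We make this sum zero by correcting $o(D)$ carriers of depth greater than $R$. We either add one to offsets with $\phi_u>1-1/H$, or subtract one from offsets with $\phi_u<1/H$. There are enough such carriers by (b), and the corrected offsets satisfy $|z_u|\le\frac12+1/H$.

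*Step 2: A fractional assignment.* Since $|z|\le M$, a carrier that is not an option of a user is worse for that user than its home. For an edge $\{u,w\}$ with position $y$ seen from $u$, the advantage of $u$ over $w$ is $d=y-z_u+z_w$. Given $|s|\le t'$, consider the rule

$$\text{share of }u=\begin{cases}1,&d>t,\\ (1+s/t)/2,&|d|\le t,\\ 0,&d<-t,\end{cases} \tag{11}$$

with the remaining share going to $w$. Users are placed as follows.

- Selected edges are split equally. They have $|d|\le\frac12$.
- Other control edges from sources stay at home, with loss at most $\frac12$.
- Control edges from a non-source $u$ follow (11) with $s=s_u$.
- Bulk edges follow (11) with $s=\frac12\operatorname{sign}(z_u-z_w)$. This gives the same shares from either end.
- All remaining users go to a carrier with zero loss.

Every positive share has loss at most $t$. Call an edge *free* if it is split. Both of its shares are then at least $\theta=(1-t'/t)/2$.

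*Step 3: Approximate balance.* We claim that the fractional load of every carrier $u$ is

$$n_u+j_u+O(\Delta/H)+o(\Delta), \tag{12}$$

where the constant in $O(\Delta/H)$ does not depend on $H$. The exceptional users, the $O(1)$ stray edges of Step 1, and $j_u$ itself account for $o(\Delta)$. At a source, the selected edges cancel exactly, and (12) follows.

Any other carrier $u$ is good. Each of its remaining edges changes its load by $\chi=(\text{share of }u)-\mathbf 1\{y>0\}$. Ignoring the corrected offsets, $\chi$ is a bounded function of $(y,\phi_w)$ that is locally constant off $O(1)$ line segments. These segments and the corrections affect only $O(H)$ cells. The sum of $\chi$ over the edges is therefore $\Delta\iint\chi\,dy\,d\phi_w+O(\Delta/H)+O(1)$. By (11),

$$\int_{-L}^L\chi\,dy=s-z_u+z_w.$$

If $u$ has depth less than $R$, a uniform $\phi_w$ makes $z_w$ uniform on a unit interval centered at $z_u-s_u$, and the double integral vanishes. Otherwise $z_w$ is uniform on $(-\frac12,\frac12]$. The mean of $\frac12\operatorname{sign}(z_u-z_w)$ is then $z_u$ clipped to $[-\frac12,\frac12]$, and the double integral is $O(1/H)$. This proves (12).

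The same count shows that a good carrier has at least $2t\Delta-O(\Delta/H)-O(1)$ free edges. A source has $2\lfloor\Delta\rfloor$. For large $H$, every carrier thus has at least $(t-\frac12)\Delta=4\eta\Delta$ free edges.

*Step 4: Expansion.* There is $c_0>0$, independent of $H$, such that at least $c_0\Delta|S|$ free edges leave every set $S$ with $|S|\le D/2$. If $|S|\le\alpha D$, then (e) gives at least $2\eta\Delta|S|$ such edges.

For larger $S$, discard the $o(D)$ carriers of depth less than $R$. The others have $|z|\le1$. Choose $S_1\subset S$ and $S_2\subset S^c$, of sizes at least $\alpha D/9$ and $D/17$, on each of which $z$ varies by at most $\frac14$. There is an interval of positions of length $\frac12$ in which every edge between $S_1$ and $S_2$ has $|d|\le\frac12$, and so is free. By (c), there are at least $\alpha\Delta D/400$ such edges.

*Step 5: Rounding.* Take a maximal set $E_0$ of free edges with at most $\lfloor\Delta/H\rfloor$ at each carrier. There are $\Omega(\Delta D)$ free edges and all degrees are $O(\Delta)$, so $|E_0|=\Omega(\Delta D)$. Give each edge of $E_0$ to an arbitrary one of its ends. This preserves (12) and reduces $c_0$ by at most $1/H$.

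Let $r_u$ be the number of remaining free edges that $u$ must receive to reach load $n_u+j_u$. The $r_u$ are integers, and they sum to the number of these edges because $\sum_uj_u=0$. By Hall's theorem, in the form given in [17], the edges can be so distributed if and only if $\sum_{u\in S}r_u\ge e(S)$ for every $S$, where $e(S)$ counts those with both ends in $S$. The errors in (12) sum to zero over all carriers. Hence

$$\sum_{u\in S}r_u-e(S)\ \ge\ \big[\theta(c_0-1/H)-O(1/H)-o(1)\big]\,\Delta\min\{|S|,D-|S|\},$$

which is nonnegative for large $H$. Thus each of the $2^{|E_0|}\ge D^{cD}$ choices on $E_0$ extends to an assignment with the prescribed loads and all losses at most $t$. $\Box$

We can now state the main result.

**Theorem 1:** In the model of Section II, assume (4), and let $\rho_c=1/(1+\kappa)$.

1. If $\rho<\rho_c$, then for some $c>0$ the game has w.h.p. at least $D^{cD}$ equilibria. In every equilibrium, each carrier has $K/D+O(\sqrt{N\log D})$ users.
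2. If $\rho>\rho_c$, then w.h.p. the game has no equilibrium.

*Proof:* Since $\varepsilon(n)=O(\delta)$, every equilibrium is $C$-stable for a fixed $C$. Proposition 2(a) then gives its loads, and by (5) it is $(\tau+o(1))$-stable. Conversely, (a) and (5) show that a $t$-stable assignment with fixed $t<\tau$ satisfies (3). Finally, $\tau-\frac12$ has the sign of $\rho_c-\rho$. Apply Propositions 3 and 4. $\Box$

For the matched filter, $\rho_c=1/2$ whatever the target SINR. For the MMSE detector, $\rho_c=(1+\gamma^*)/(2+\gamma^*)$, which is about $0.88$ at the value $\gamma^*=6.4$ used in [4]. The corresponding numbers of users are $0.078\,ND$ and $1.02\,ND$. This is consistent with the observation in [4] that equilibria exist much more often with the MMSE detector.

The same argument measures how badly equilibrium fails. For an assignment with received powers $Q(n_\ell)$, define the *regret* as the largest increase in log-utility that a user can obtain by deviating.

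**Corollary 1:** Under (4), the least regret over all assignments, divided by $\delta$, converges in probability to $\max\{\frac12-\tau,0\}$.

*Proof:* By (a) and (5), an assignment with regret at most $r\delta$ is $(\tau+r+o(1))$-stable, and a $t$-stable assignment has regret at most $(\max\{t-\tau,0\}+o(1))\delta$. Apply Propositions 3 and 4. $\Box$

Above the threshold, the unavoidable incentive to deviate is thus small, of order $1/N$. It is nevertheless enough to keep exact best responses from ever settling.

## V. Special Case of a Fixed Processing Gain

In [4], simulations with $N=64$ and $K/D=2$ indicate that equilibria become rarer as $D$ grows. For the matched filter this load is only $0.2$. The next result confirms the trend, and shows that Theorem 1 needs some growth condition on $N$.

**Proposition 5:** For the matched filter, fix $N$ and an integer $m\ge2$ with $(m+1)\gamma^*<N$. If $K=mD$ and $D\to\infty$, then w.h.p. there is no equilibrium.

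*Proof:* Let $\beta=\gamma^*/N$, so that $\varepsilon(n)=\log(1+\beta)$ for all $n$.

Suppose first that all loads equal $m$. By (3), a user whose gain on $\ell$ exceeds $1+\beta$ times all its other gains must be on $\ell$. This event has probability $\prod_{j=1}^{D-1}j/(j+1+\beta)\asymp D^{-1-\beta}$. The expected number of carriers with more than $m$ such users is of order $D^{1-(m+1)\beta}\to\infty$. The counts are multinomial, so these events are negatively correlated. By Chebyshev's inequality, w.h.p. some carrier has more than $m$ such users, which excludes equal loads.

Otherwise, the set $S$ of carriers with load at most $m-1$ is nonempty. Put $s=\pi(m)-\pi(m-1)-\log(1+\beta)>0$. Call $k$ *close* to $S$ if $\max_{i\in S}v_{ki}>\max_iv_{ki}-s$. By (3), every close user is in $S$, so at most $(m-1)|S|$ users are close. We show that w.h.p. no nonempty set has this property.

With probability $1-o(1)$, the $\lceil\Lambda^4\rceil$ largest normalized gains of a user are all $(1+o(1))\Lambda$. Their locations are uniform and independent of their values. So users are close to a given $S$ independently, with probability at least $(1-o(1))(1-e^{-\Lambda^4|S|/D})$. If $|S|\le D/\Lambda^2$, the mean number of close users is at least $\Lambda^2|S|/2$, and the Chernoff bound $e^{-\Omega(\Lambda^2|S|)}$ beats the $D^{|S|}$ choices of $S$. For larger $S$, at least $D$ users would have to fail to be close, which has total probability at most $2^D2^Ko(1)^D\to0$. $\Box$

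## VI. Convergence of the Best-Response Algorithm

In the best-response multi-carrier power-control (BMP) algorithm of [4], the users move in turn. Each puts all its power on a best carrier, at SINR $\gamma^*$. We allow any order in which every user moves infinitely often. By continuity of $J$, if the powers converge then their limit is an equilibrium.

**Example:** Take the matched filter with $\gamma^*/N=1/2$ and $\gamma^*\sigma^2=1$, and let

$$(h_{k\ell})=\begin{pmatrix}10&1&7\\7&4&1\\1&4&5\end{pmatrix}.$$

Placing users $1,2,3$ on carriers $3,1,2$ is an equilibrium, since each user's gain exceeds $2/3$ of its other gains. Now run BMP from zero powers in the cyclic order $1,2,3$. The users choose carriers $1,1,3$. By induction, all received powers stay at most $2$, user 1 stays because $2/10<1.5/7$, user 3 stays because $1/5<1/4$, and user 2 never takes carrier 3. A limit with user 2 on carrier 1 is impossible because $2/7>1/4$. A limit with user 2 on carrier 2 is impossible because $1/4>1.5/7$. Hence BMP does not converge.

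In large systems, traps of this kind are present for almost all channels.

**Theorem 2:** In the model of Section II, assume (4).

1. If $\rho>\rho_c$, then w.h.p. BMP converges from no initial profile.
2. If $\rho<\rho_c$, then w.h.p. there is an initial profile from which BMP does not converge under any order of moves. The same holds after any sufficiently small change in the nonzero powers of this profile.

*Proof:* The first part follows from Theorem 1. For the second, fix $\frac12<t<\tau$ and put $\zeta=(1-\tau)/4$. By parts (b), (c), (f) and (g) of Proposition 2, there is an edge $k_0=\{u_1,u_2\}$ such that:

- both ends are good and have phases in $[0,\zeta]$;
- its position seen from $u_1$ is in $(0,\zeta]$;
- no other user has both $u_1$ and $u_2$ as options.

Repeat the proof of Proposition 4 with the following changes. Leave $k_0$ unassigned. Add $u_1,u_2$ to the sources, with $j_{u_i}=-1$ and the nominal offsets $z_{u_i}=-\phi_{u_i}$. Their true offsets are then $z_{u_i}+\frac12$ with $k_0$ present and $z_{u_i}-\frac12$ without it. For $w$ controlled by $u_i$, put $z_w=\langle z_{u_i}\rangle_w$, and use (11) with $s=0$ and with $t-\frac12$ in place of $t$. Make the correction in Step 1 so that $\sum_uj_u=-1$.

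The path counts in Step 1 remain bounded by (f). Since $u_i$ is good, the calculation in Step 3 gives (12) at $u_i$, together with at least $(2t-1)\Delta-O(\Delta/H)-O(1)\ge4\eta\Delta$ free edges. Steps 4 and 5 are unchanged.

We obtain an assignment $a'$ of the users other than $k_0$, with loads $n'_\ell$. Put $n''_\ell=n'_\ell+1$ on $u_1,u_2$, and $n''_\ell=n'_\ell$ elsewhere. A user who has $u_1$ or $u_2$ as an option has nominal loss at most $t-\frac12$. Hence all losses remain at most $t$ when $z_{u_1}$ and $z_{u_2}$ change by $\pm\frac12$. As $t<\tau$,

$$v_{ka'_k}-\pi(n''_{a'_k})>v_{ki}-\pi(n'_i)-\varepsilon(n'_i)\qquad(k\ne k_0,\ i\ne a'_k). \tag{13}$$

The same holds for $k_0$, with $u_1$ in place of $a'_k$ and with $i\notin\{u_1,u_2\}$.

For $\lambda>1$, consider the following set of profiles. Each $k\ne k_0$ uses only $\ell=a'_k$, with received power in $[Q(n'_\ell)/\lambda,\lambda Q(n''_\ell)]$. User $k_0$ uses only one $u_i$, with received power at most $\lambda Q(n''_{u_i})$.

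By the monotonicity and scaling properties of $J$, the received power that a user needs on a carrier permitted to it lies in the stated range. On any other carrier $i$, it needs at least $Q(n'_i)e^{\varepsilon(n'_i)}/\lambda$. If $\lambda$ is close enough to one, (13) shows that BMP never leaves this set.

A limit would therefore be an equilibrium consisting of $a'$ with $k_0$ on $u_1$ or $u_2$. In either case the loss of $k_0$ is at least $1-2\zeta>\tau$, which violates (3). Any profile with powers in the interior of the stated ranges has the required properties. $\Box$

## VII. Conclusion

We have located the load at which the energy-efficient multi-carrier power control game loses its pure equilibria. The result holds for independent Rayleigh fading, unlimited power and the SINR model (1), when $D\to\infty$ and $N/(\log D)^5\to\infty$. The threshold is half of the user capacity for the matched filter, and the fraction $(1+\gamma^*)/(2+\gamma^*)$ for the MMSE detector. Below it, equilibria are numerous and spread the users evenly, but the best-response algorithm is not globally convergent.

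The results do not cover the critical load itself, or receivers evaluated on fixed realizations of the spreading sequences. The exponent 5 has not been optimized. It also remains open whether, below the threshold, the algorithm typically converges from initial powers chosen independently of the channels.

## Appendix I. Estimates for Rayleigh Fading

Let $F(v)=1-\exp(-e^v)$ be the distribution function of $v_{k\ell}$. For a nonempty set $A$ of carriers and $x\in\mathbb R^D$, define

$$W_A(x)=\int_{\mathbb R}\prod_{i\in A}F'(v+x_i)\prod_{i\notin A}F(v+x_i)\,dv.$$

This is unchanged when a constant is added to all the $x_i$. Moreover, $W_\ell:=W_{\{\ell\}}$ is the probability that $\ell$ maximizes $v_{ki}-x_i$, so $\sum_\ell W_\ell=1$. Write $\partial_i=\partial/\partial x_i$.

**Lemma 1:** Suppose that $\omega=\max_ix_i-\min_ix_i=O(\xi)$. Then, uniformly,

$$W_\ell=\frac{1+O(\omega\Lambda)}D,\qquad W_A=(1+o(1))\frac{(j-1)!\,\Lambda^{j-1}}{D^j}\quad(|A|=j\le3). \tag{14}$$

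Also, for every nonempty $A$,

$$\partial_i\log W_A=O(\Lambda)\quad(i\in A),\qquad \partial_i\log W_A=\frac{W_{A\cup\{i\}}}{W_A}=O\Big(\frac{|A|\Lambda}D\Big)\quad(i\notin A). \tag{15}$$

*Proof:* Substitute $s=e^v$ and bound each $e^{x_i}$ by its extreme values. This gives $I(je^{\omega})\le W_A\le I(je^{-\omega})$, where

$$I(\mu)=\int_0^\infty s^{j-1}e^{-\mu s}(1-e^{-s})^{D-j}ds=\Big(-\frac d{d\mu}\Big)^{j-1}B(\mu),\qquad B(\mu)=\frac{(D-j)!}{\prod_{i=0}^{D-j}(\mu+i)}.$$

We have $B(j)=(j-1)!\,(D-j)!/D!$. Near $\mu=j$, we also have $(\log B)'=-\Lambda+O(1)$ and $(\log B)''=O(1)$. This proves (14).

Let $E_A$ denote expectation for a variable $V$ whose density is proportional to the integrand of $W_A$. Put $r=F'/F$. Then $r(v)=s/(e^s-1)$ with $s=e^v$, so $r$ is decreasing and at most one. Differentiation gives

$$\partial_i\log W_A=1-E_Ae^{V+x_i}\quad(i\in A),\qquad \partial_i\log W_A=E_A\,r(V+x_i)\quad(i\notin A).$$

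For $i\in A$, the density under $E_A$ is the density under $E_{\{i\}}$ times a decreasing function. Hence, by translation invariance and (14),

$$E_Ae^{V+x_i}\le E_{\{i\}}e^{V+x_i}=1+\sum_{\ell\ne i}W_{\{i,\ell\}}/W_i=O(\Lambda).$$

This is the first bound in (15). Translation invariance now gives $\sum_{i\notin A}\partial_i\log W_A=O(|A|\Lambda)$.

Since $|(\log r)'(v)|\le e^v$, we have $r(v')\le2r(v)+D^{-2}$ whenever $|v-v'|=O(\xi)$. The first term covers $e^{v'}\le3\Lambda$, and the second covers the remaining case. Each term of the last sum is therefore at most twice their average plus $D^{-2}$. This gives the second bound for $|A|\le D/2$. For larger $A$, it follows from $r\le1$. $\Box$

## Appendix II. Proof of Proposition 2

### A. Loads

By (14), the number of users with $v_{k\ell}\ge\max_{i\ne\ell}v_{ki}+s$ is binomial with mean $m+O(\Lambda)$, for $s=\pm t\delta$. By Chernoff's bound, w.h.p. all these $2D$ counts are within $4\sqrt{m\Lambda}$ of $m$.

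In a $t$-stable assignment, a most loaded carrier has the highest price, so all its users are counted with $s=-t\delta$. A least loaded carrier has the lowest price, so almost surely it holds all the users counted with $s=t\delta$. The same argument applies to $a$ with the prices $x$, because $n_i<n_\ell$ implies $x_i\le x_\ell$. Here ties in load are broken by $x$. This proves (a).

### B. The conditional distribution

We condition on the optimal basis, an idea used for random linear programs in [18]. The *type* $T$ consists of $a$ and the map $i\mapsto k(i)$.

Given any candidate type, define $x$ by $x_i=\pi(n_i)$ at the roots and $g_{k(i)i}=0$ elsewhere. Up to a null set, the candidate is the true type exactly when (6) holds. Indeed, for any assignment $a'$,

$$\Phi(a')=\sum_k(v_{ka'_k}-x_{a'_k})+\sum_\ell\sum_{j=1}^{n'_\ell}(x_\ell-\pi(j)),$$

and (6) implies that $a$ maximizes both sums. Summing (6) along a chain shows that the chains of the forest are the best ones.

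For the non-roots $i$, replace the variables $v_{k(i)i}$ by $x_i$. This change of variables is triangular with Jacobian one. Integrating out the remaining variables shows that $(T,x)$ has density

$$P_T(x)=\prod_kW_{A_k}(x), \tag{16}$$

where each non-root $x_i$ ranges over $[\pi(n_i),\pi(n_i+1)]$. Given $(T,x)$, the constraints (6) involve one user at a time, so the users are independent. For a set $A'$ disjoint from $A_k$, the conditional density of $(g_{ki})_{i\in A'}$ at $g\ge0$ is

$$\delta^{|A'|}\,W_{A_k\cup A'}(x-\delta g)/W_{A_k}(x), \tag{17}$$

where $g$ is extended by zero outside $A'$.

From now on we consider only types whose loads satisfy (a), so that Lemma 1 applies. Note that $\sum_{\text{pivots}}|A_k|\le2D$.

### C. The forest and the phases

*Children.* Fix $a$, the set of roots, $x$ and a carrier $\ell$. Let $Z_d$ be the total weight (16) of the forests in which $\ell$ has $d$ children. In such a forest, at least $d-1$ children $i$ have a subtree with at most $D/2$ carriers. Detach one of them.

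By (15), the ways of reattaching $i$ to a user with home $\ell$ multiply the weight by $O((m+d)\Lambda/D)$ in total. There are also at least $K/3$ non-pivots whose home is neither $\ell$ nor in the subtree. By (14), attaching $i$ to any one of them multiplies the weight by $(1+o(1))\Lambda/D$. Each resulting forest arises from at most $D$ choices of $i$. Hence, for $d\ge2$,

$$(d-1)Z_d\le C\,\frac{(m+d)D}{K}\,Z_{d-1},\qquad\text{so}\qquad Z_d\le C'\Big(\frac1d+\frac1m\Big)Z_{d-1}.$$

Put $d_*=\Lambda/\sqrt{\log\Lambda}$. The last factor is at most $\Lambda^{-1/2}$ for $d\ge d_*/2$, so $\ell$ has more than $d_*$ children with probability $o(1/D)$. We may thus restrict attention to types in which every carrier has at most $d_*$ children.

*Flatness of the density.* Write

$$\log P_T=\sum_\ell n_\ell\log W_\ell+\sum_{\text{pivots}}(\log W_{A_k}-\log W_{a_k}).$$

Since $\sum_\ell W_\ell=1$, the derivative of the first sum in $x_i$ is

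$$\sum_\ell\Big(\frac{n_\ell}{W_\ell}-K\Big)\partial_iW_\ell=O(K\xi\Lambda)\cdot O(\Lambda/D)=o(m).$$

At most $d_*+1$ pivots have $i\in A_k$, so by (15) the derivative of the second sum is $O(\Lambda^2)=o(m)$. Moving any one coordinate, root or not, across its interval therefore changes $P_T$ by a factor $1+o(1)$.

*Roots.* All roots but at most one have a tree with at most $D/2$ carriers. Attach such a root $i$ to one of at least $K/3$ non-pivots whose home is outside its tree. This frees the coordinate $x_i$. By flatness and (14), the new type has probability $(1+o(1))\delta\Lambda/D$ times that of the old one. Each new type arises in at most $D$ ways, and their probabilities sum to at most one. The expected number of roots, on the types under consideration, is therefore at most $1+O(D^2/(K\delta\Lambda))=O(D/\Delta)$. So w.h.p. there are $o(D)$ roots.

*Phases.* Given $T$, the density of the non-root phases is within a factor $e^{o(D)}$ of the uniform density on the cube. Under the uniform density, any fixed deviation of the empirical distribution function has probability $e^{-\Omega(D)}$. This proves (b).

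### D. The graph

Condition on a pair $(T,x)$ with the properties above. By (14) and (17), a non-pivot with home $u$ has $g_{kw}$ in an interval $I\subset[0,L]$ with probability $(1+o(1))\delta\Lambda|I|/D$. The probability that it also has a third option is smaller by a factor $O(\delta\Lambda)=o(1)$. Each carrier is the home of $(1+o(1))m$ non-pivots. Hence, for every interval $I\subset[-L,L]$,

$$E\,\#\{\text{edges between }u\text{ and }w\text{ with position in }I\}=(1+o(1))\,\Delta|I|/D. \tag{18}$$

All the edge counts below are sums of independent contributions from the users.

*Part (c).* A deviation of a fixed multiple of $\Delta D$ has probability $e^{-\Omega(\Delta D)}$. There are at most $3^D$ pairs of sets, and it suffices to consider intervals with endpoints on an arbitrarily fine fixed grid.

*Part (d).* Since $\Delta\asymp\Lambda$, Chernoff's bound makes each failure probability $O(D^{-2})$, once $L_0$ and the constant in $O(\Delta)$ are large.

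*Part (e).* A set of size $s$ spans at most $2L\Delta s^2/D$ edges on average. It spans more than $\eta\Delta s$ with probability at most $(2eLs/(\eta D))^{\eta\Delta s}$. Choose $\alpha<1/2$ with $2eL\sqrt\alpha\le\eta$. The union bound over all sets is then at most $\sum_{s\ge1}(e\,\alpha^{\eta\Delta/2-1})^s\to0$.

*Part (f).* By (18), the expected number of copies of a fixed multigraph with $j$ vertices and $j'$ edges is $O(D^{j-j'}\Delta^{j'})$. So w.h.p. no connected subgraph on at most $3R$ vertices has more edges than vertices. This gives the statements about paths and parallel edges.

Next fix $s$ carriers, with $s$ constant, and condition on the gains of any bounded number of users. By (18) and (b), each cell count has mean $(1+o(1))2L\Delta/H^2$. If all $s$ carriers are bad, we can choose a cell and a sign for each so that the signed deviations sum to at least $sL\Delta/H^3$. Each user contributes to at most two of these counts. Bernstein's inequality therefore bounds the probability by $(2H^2)^se^{-c_1s\Delta}\le D^{-c_2s}$, where $c_1,c_2>0$ do not depend on $s$.

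The case $s=1$ and Markov's inequality bound the number of bad carriers. For $s=\lceil2/c_2\rceil$, the expected number of trees on at most $sR+1$ vertices that contain $s$ bad carriers is $O(\Delta^{sR}/D)\to0$. This completes (f).

*Part (g).* At most $d_*+1$ pivots have $u\in A_k$. Let $Y_u$ count the other exceptional users that have $u$ as an option. By (15) and (17), pivots contribute $O(\delta\Lambda)$ to its mean. By (14) and (17), non-pivots contribute $O(m\delta^2\Lambda^2)$. Thus $EY_u=o(1)$, and $\Pr\{Y_u\ge d_*\}\le1/\lceil d_*\rceil!=o(1/D)$. Since $d_*=o(\Delta)$, the first claim follows.

Finally, consider the edges whose ends are both options of another user. By (f), $O(D)$ of them are parallel to another edge. At most $2\sum_{\text{pivots}}|A_k|^2=O(Dd_*)$ have both ends in some $A_k$. Each of the rest meets a carrier with $Y_u\ge1$. W.h.p. there are $o(D)$ such carriers, and by (d) they meet $o(\Delta D)$ edges. $\Box$
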